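# A Sampling Theorem for Recovering Bandlimited Opinions from Noisy Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A message on a social network reveals a noisy value of its author's opinion, at a moment that the observer does not choose. How often must users post for their opinions to be recovered at all other times? We answer this question for small Gaussian noise, up to the boundary case. The opinions may be any stationary bandlimited process of finite variance. The posting process may be any jointly stationary, ergodic point process with a square integrable conditional intensity given the opinions. From the law of the opinions alone we define a convex region of posting rates. In its interior, noise of size $\sigma$ permits an error of size $\sigma^{1-o(1)}$ in probability. Outside it, no estimator achieves this. For Gaussian opinions with a spectral density, the region is a Slepian–Wolf polyhedron. For a Poisson stream of sufficiently wideband pulses whose amplitudes have a density, the threshold is the rate of innovation. In general, the threshold can exceed the information dimension by an arbitrarily large factor.

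## 1 Introduction

Posts, ratings and reviews are often treated as measurements of a quantity that varies continuously and is never seen. De, Valera, Ganguly, Bhattacharya and Gomez-Rodriguez [5] built their SLANT model of opinion dynamics on this view. They ended by asking for sampling theorems that say when a general continuous signal can provably be recovered from such noisy event data. The classical theorems do not answer this. Event times are bursty and may depend on the signal, and the structure that makes the signal recoverable may be nonlinear or shared between users.

In this paper, we prove such a theorem for stationary bandlimited signals. The bandwidth may be arbitrarily large, and the threshold may lie far below the Nyquist rate. The proof rests on two ideas: i) a second signal that fits the data nearly meets the true one at every event, so its digits encode the event times, and event times are incompressible; and ii) tangencies spoil this encoding, but not at scales just below the distance between the two signals, where a derivative of their difference locates the event. We obtain:

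I. A convex region of rates, determined by the signal alone, such that stable recovery holds in its interior and fails outside it (Theorem 1). Away from the boundary, only the mean rates of the event process matter.

II. Formulas for this region for Gaussian networks and for Poisson streams of wideband pulses (Theorems 2 and 3).

III. An ergodic signal of arbitrarily small information dimension whose threshold is the full Nyquist rate (Proposition 4).

**Related work.** Irregular and random sampling of linear spaces of bandlimited functions has a long history [3, 4, 10, 14]. Necessary density conditions for several channels appear in [18]. Poisson samples have arbitrarily long gaps and satisfy no uniform sampling inequality [2], which is why we measure stability in probability. Sampling at the rate of innovation [19] treats a nonlinear class, with designed kernels and sample times.

The closest results are those of Wu and Verdú [20, 21], who showed that information dimension governs the compression and noisy sensing of memoryless sources. Stationary sources are treated in [9, 11]. Barański, Gutman and Śpiewak [1] proved that generic projections above the Assouad dimension have almost everywhere a nearly Lipschitz inverse. The measurements in these works are designed or generic linear maps. Here each measurement has a single free parameter, its time, and the observer does not control it. In fixed dimension, this restriction leads to the projection problems studied in [8].

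Our threshold is an entropic analogue of the quasi-Assouad dimension [15]. The idea of passing to a scale at which entropy grows comes from [12].

## 2 Proposed model

In this section, we state the assumptions used throughout the paper and then define the region of rates. Logarithms are to base 2.

**Event data.** The users are $\mathcal V=\{1,\dots,n\}$. An event $(u,m,t)$ records that user $u$ posted sentiment $m$ at time $t\in\mathbb R$. The observer sees the whole history $\mathcal H$ and knows the model.

**Latent signal.** The opinions $X(t)\in\mathbb R^n$ form a strictly stationary process with $\mathbb E|X(0)|^2<\infty$ and compactly supported spectral measure. We choose the unit of time so that the support lies in $[-1/4,1/4]$, in cycles per unit time.

**Intensity for messages.** The event times form a simple multivariate point process $N$, jointly stationary with $X$. We assume that $N$ is ergodic, with mean rates $\lambda_u>0$. We also assume that it has conditional intensities $\lambda_u^*(t)$, given the whole path $X$ and the past of $N$, with $\mathbb E\int_0^1\lambda_u^*(t)^2dt<\infty$.

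This covers Poisson processes and subcritical multivariate Hawkes processes with exponential kernels. If $X$ is ergodic, their baseline rates may also be bounded positive functions of $X(t)$.

**Sentiment distribution.** An event of user $u$ at time $t$ carries $m=X_u(t)+\sigma\xi$. The variables $\xi$ are independent standard Gaussians, independent of $(X,N)$.

**Stable recovery.** We call $X$ *stably recoverable* if there are estimators $\hat X_\sigma$, measurable functions of $\mathcal H$, such that
$$\lim_{\sigma\to0}\mathbb P\big(|\hat X_\sigma-X(0)|>\sigma^{\kappa}\big)=0\qquad\text{for every }\kappa<1.\tag{1}$$
By stationarity, time $0$ may be replaced by any fixed time. Thus an opinion is known between posts almost as accurately as a post would report it.

### 2.1 The refinement region

For an integer $s\ge0$, let $[X]_s=(\lfloor 2^sX(i)\rfloor)_{i\in\mathbb Z}$, with rounding in each coordinate. We write $h(\cdot\mid\cdot)$ for the conditional entropy rate per unit time. The *information dimension* of $X$ is $\lim_s h([X]_s)/s$, when the limit exists [9].

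A *coupling* is a pair $(X,Y)$, stationary under integer shifts, in which $Y$ has the same law as $X$. Regard $Y$ as a guess of $X$. The mean number of digits that it gets wrong for user $u$, down to precision $2^{-s}$, is
$$W_u(s)=\int_0^1\mathbb E\log^+\!\big(2^s|X_u(t)-Y_u(t)|\big)\,dt .$$
The *refinement region* $\mathcal R$ consists of all $\boldsymbol\lambda\in[0,\infty)^n$ such that
$$h([X]_s\mid Y)\le\sum_u\lambda_uW_u(s)+o(s)\quad\text{as }s\to\infty,\text{ uniformly over couplings.}\tag{2}$$
In words, every guess can be corrected at a price of $\lambda_u$ bits per wrong digit of user $u$.

The region is convex and is preserved by increasing coordinates. It is closed because $W_u(s)\le s+O(1)$. For one user we write $\mathcal R=[d^*,\infty)$. Taking $Y$ independent of $X$ gives
$$d^*\ge\limsup_s h([X]_s)/s.\tag{3}$$

## 3 Opinion recovery

The definition of $\mathcal R$ involves no events, noise or estimator. Our main result shows that it nevertheless decides stable recovery (proven in Appendices B and C):

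**Theorem 1.** *Under the assumptions of Section 2, let $\boldsymbol\lambda=(\lambda_u)$ be the vector of mean posting rates.*

*(i) If $\boldsymbol\lambda$ lies in the interior of $\mathcal R$, then $X$ is stably recoverable. The coordinatewise posterior median satisfies (1).*

*(ii) If $\boldsymbol\lambda\notin\mathcal R$, then $X$ is not stably recoverable.*

Part (ii) is a capacity bound, and most of the work is in part (i). Applied to Poisson events, the theorem also shows that $\mathcal R$ does not depend on the grid used to define it.

### 3.1 Analytical thresholds

**I. Gaussian networks.** Suppose that the centered signal has a spectral density matrix $F$. For $U\subseteq\mathcal V$, let $F_U$ be the principal submatrix on $U$, and put $r(U)=\int\operatorname{rank}F_U(\omega)\,d\omega$. The region then has the form found by Slepian and Wolf [17] for distributed compression (proven in Appendix D):

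**Theorem 2.** *If the signal of Section 2 has spectral density $F$, then*
$$\mathcal R\supseteq\Big\{\boldsymbol\lambda:\ \sum_{u\in U}\lambda_u\ge r(\mathcal V)-r(\mathcal V\setminus U)\ \text{ for all }U\subseteq\mathcal V\Big\}.\tag{4}$$
*Equality holds if $X$ is Gaussian.*

For one Gaussian user, $d^*$ is the measure of $\{F>0\}$, which is Landau's rate.

**II. Streams of pulses.** Suppose that one user reacts to unobserved news items:
$$X(t)=\sum_j a_j\,\varphi(t-\tau_j).$$
The times $\tau_j$ form a Poisson process of rate $\rho$, so they lie on no grid and have no minimum separation. The amplitudes $a_j$ are i.i.d., independent of the times, square integrable and almost surely nonzero. The threshold is as follows (proven in Appendix E):

**Theorem 3.** *Let $\varphi$ be a real Schwartz function whose Fourier transform has compact support and has no zero on some interval of length greater than $2\rho$. Suppose that $d_a=\lim_sH(\lfloor2^sa_0\rfloor)/s$ exists. Then $d^*=\rho(1+d_a)$.*

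If the amplitudes have a density, then $d_a=1$. The threshold is then $2\rho$, the rate of innovation of [19], however large the bandwidth is.

**III. Information dimension is not the threshold.** For one user, equality holds in (3) in both cases above. It fails in general (proven in Appendix F):

**Proposition 4.** *For each $\varepsilon\in(0,1)$ there is an ergodic scalar signal, with finite variance and spectrum in $[-1/4,1/4]$, that has information dimension $\varepsilon/2$ and threshold $d^*=1/2$.*

## 4 Examples

**Shared topics.** Let the $n$ opinions be linear combinations of $K\le n$ independent Gaussian topics. Suppose that the spectral densities of the topics are positive on the same bounded set, of measure $r$, and zero elsewhere. Suppose also that any $K$ users have linearly independent weight vectors. Then $r(U)=r\min(|U|,K)$. If all users post at the same rate, (4) gives a threshold of $rK/n$ per user, compared with $r$ for an isolated user.

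**Social influence.** In the model of [5], let the intrinsic opinion of user $u$ be a signal $X_u(t)$ in place of a constant:
$$x_u(t)=X_u(t)+\sum_{(v,m,t')\in\mathcal H,\ t'<t}a_{vu}\,m\,e^{-\omega(t-t')}.$$
Sentiments are now $x_u(t)+\sigma\xi$. If the sum converges and its parameters are known, the observer can compute it and subtract it from each sentiment. This leaves $X_u(t)+\sigma\xi$. So whenever Theorem 1(i) applies to $(X,N)$, it recovers $x$ with the same error.

## 5 Conclusions

For stationary bandlimited signals, we determined up to the boundary the posting rates at which noisy event data permit stable recovery. The answer depends on the cost of correcting a guess, which can be much larger than the cost per digit of describing the signal from scratch.

Several questions remain. We have not decided the boundary of $\mathcal R$. Our error bound holds in probability, and we make no claim about mean squared error or efficient computation. It would also be useful to remove the bandlimit, and to treat binary sentiments, whose noise does not tend to zero.

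## A Auxiliary theoretical results

**Conventions.** Stationarity of auxiliary processes refers to integer shifts. Constants $C$ do not depend on $s$, $\sigma$ or the coupling, and terms $o(s)$ are uniform over couplings. We write $\Lambda=\sum_u\lambda_u$. A sum $\sum_{(u,t)}$ runs over the events with $t\in[0,1)$. Their number is square integrable, because the intensities are.

We use the following standard facts [6]. If $Z$ is a discrete process with $H(Z_0)<\infty$, jointly stationary with a process $G$, then
$$h(Z\mid G)=H(Z_0\mid Z_{<0},G)=\lim_T\tfrac1TH(Z_0,\dots,Z_{T-1}\mid G).$$
The chain rule $h(Z,Z'\mid G)=h(Z\mid G)+h(Z'\mid Z,G)$ holds. Two copies of a stationary system that are conditionally independent given a stationary factor are jointly stationary. We often bound an entropy by the expected length of a code. An integer $y$ can be coded with $O(1+\log^+|y|)$ bits.

**Paths.** Since $\mathbb E|X^{(j)}(0)|^2\le(\pi/2)^{2j}\mathbb E|X(0)|^2$, the Taylor series of $X$ defines an entire version with
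$$\big\|\sup\nolimits_{|z|\le r}|X(z)|\big\|_2\le Ce^{\pi r/2}.\tag{5}$$
Choose $\chi$ whose Fourier transform is smooth, equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Then $X(z)=\sum_iX(i)\chi(z-i)$. Rounding the coefficients gives an entire function $X^s$, determined by $[X]_s$, with
$$|X(z)-X^s(z)|\le C2^{-s}\qquad\text{for }|\operatorname{Im}z|\le4.\tag{6}$$

Given a coupling, put $f_u=X_u-Y_u$. We omit the index $u$ when it is fixed. Let $M_r=\sup_{|z|\le r}|f(z)|$, and let $k$ be the number of zeros of $f$ in $|z|<4$, with $k=0$ if $f\equiv0$. Define
$$b=b(s)=\log^+(2^sM_1),\qquad\Delta=\log^+(2^sM_4)-b .$$

**Lemma 5.** *For every coupling and user:*

*(a) $\|b\|_4=O(s)$, $\mathbb Ek\le C$, and $\|\log^+(2^sM_R)-b\|_2=o(s)$ for each fixed $R\ge1$.*

*(b) If $b>0$, then for each $t\in[0,1]$ there is $j\le k$ with $|f^{(j)}(t)|\ge M_12^{-9\Delta}12^{-k}$.*

*(c) $W_u(s)=\mathbb Eb+o(s)$.*

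*(d) Let $(n_i)$ be a square integrable process of fixed law, jointly stationary with the coupling, whose averages converge in $L^2$ to a constant $\mu$. Then $\mathbb E[n_0b]=\mu\,\mathbb Eb+o(s)$.*

*Proof.* (a) By (5), $\|\log^+(2^sM_s)\|_4=O(s)$. By Hadamard's three circles theorem, $\log^+(2^sM_r)$ is convex in $\log r$. Hence, for $s>R$,
$$0\le\log^+(2^sM_R)-b\le\frac{\log R}{\log s}\log^+(2^sM_s).$$
This proves both norm bounds.

By (5) and the Borel–Cantelli lemma, $M_r\le e^{2r}$ for all large $r$. If $f\not\equiv0$, Jensen's formula then gives at most $6r$ zeros in $|z|\le r$ for large $r$. Each zero lies in at most eight open discs of radius $4$ with integer centers. The ergodic theorem gives $\mathbb Ek\le24$.

(b) Let $P$ be the monic polynomial with the $k$ zeros, and let $B$ be their Blaschke product for the disc $|z|<4$. The function $\log(M_4|B/f|)$ is nonnegative and harmonic in this disc. It is at most $\Delta$ at some point with $|z|\le1$. By Harnack's inequality, it is at most $9\Delta$ on $|z|\le2$. Also $|B|\ge6^{-k}|P|$ there. Thus
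$$|f(z)|\ge M_12^{-9\Delta}6^{-k}|P(z)|\qquad(|z|\le2).\tag{7}$$
By Cauchy's estimate, every Taylor coefficient of $P/f$ at $t$ has modulus at most $6^k2^{9\Delta}/M_1$. The $k$th coefficient of $P=f\cdot(P/f)$ is $1$. So one of the $k+1$ terms in the product formula has modulus at least $1/(k+1)\ge2^{-k}$, which proves (b).

(c) Clearly $W_u(s)\le\mathbb Eb$. We have $\int_0^1\log|t-z|\,dt\ge-C$ for all $z$. So (7) gives $\int_0^1\log^+(2^s|f|)\ge b-9\Delta-Ck$. Now use (a).

(d) Let $b_i$ be $b$ shifted by $i$. The unit disc about either of $0$ and $i$ lies in the disc of radius $|i|+1$ about the other. Hence $\|b_i-b\|_2=o(s)$ by (a). For fixed $J$, stationarity gives
$$\mathbb E[n_0b]=\frac1J\sum_{i=0}^{J-1}\mathbb E[n_ib_i]=\mathbb E\Big[b\,\frac1J\sum_{i=0}^{J-1}n_i\Big]+o(s).$$
Use $\|b\|_2=O(s)$ and let $J\to\infty$. ∎

The next lemma says that predicting the event times costs information. By the likelihood formula for point processes [13], the law of $N$ on $[0,1)$, given $X$ and the past of $N$, has expected relative entropy
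$$K=\log e\cdot\sum_u\mathbb E\int_0^1(\lambda_u^*\ln\lambda_u^*-\lambda_u^*+1)\,dt<\infty\tag{8}$$
with respect to $n$ independent Poisson processes of rate one.

**Lemma 6.** *Let $Z$ be discrete and jointly stationary with $(X,N)$, with $H(Z_0)<\infty$. Let $\pi_u\ge0$ be lower semicontinuous functions on $(0,1)$, determined by $(X,Z)$, with $\int\pi_u\le1$. Then*
$$\mathbb E\sum_{(u,t)}\log^+\pi_u(t)\le h(Z\mid X)+C,$$
*where $C$ depends only on the law of $(X,N)$.*

*Proof.* Let $T_i$ record the number of events of each user in each dyadic cell of length $2^{-\ell}$ in $[i,i+1)$. Under the Poisson reference law, a value of $T_0$ with $j$ events has probability at most $2^{-\ell j}$. By (8) and data processing,
$$h(T\mid X)\ge H(T_0\mid X,\text{past of }N)\ge\Lambda\ell-K.$$
Given $(X,Z)$, code $T_0$ by sending the count of each user and then the cell $I(t)$ of each event. Give that cell the weight $\int_{I(t)}(1+\pi_u)/2$. This yields
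$$h(T\mid X)\le h(Z\mid X)+C+\Lambda\ell-\mathbb E\sum_{(u,t)}\log\Big(2^\ell\int_{I(t)}(1+\pi_u)\Big).$$
Compare the two bounds, let $\ell\to\infty$, and apply Fatou's lemma. ∎

We will predict the times with the reciprocal of a Newton step for some derivative. For fixed $J\ge1$ and an entire function $g$, define
$$q_g(t)=\max_{1\le j\le J}\frac{2^{-s}+|g^{(j)}(t)|}{2^{-s}+|g^{(j-1)}(t)|}.$$

**Lemma 7.** *For every coupling and user, there are a continuous probability density $\pi_u$ on $[0,1]$, determined by $(X,[Y]_s)$, and a variable $R\ge0$ with $\|R\|_2=O(\log s)$, such that $\log\pi_u\ge\log q_{f_u}-R$ on $[0,1]$.*

*Proof.* Constants here may depend on $J$. Put $g=X_u-Y_u^s$ and $\pi_u=q_g/\int_0^1q_g$. Let $P$ be the Taylor polynomial of $g$ at $0$ of degree
$$\ell=s+\big\lceil\log^+\sup\nolimits_{|z|\le4}|g|\big\rceil.$$
By (6) and Cauchy's estimate, $f_u$, $g$ and $P$ differ by at most $C2^{-s}$ on $|z|\le2$. The same then holds for their first $J$ derivatives on $[0,1]$. So $q_{f_u}$, $q_g$ and $q_P$ agree there up to constant factors.

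The interval $[0,1]$ splits into at most $2\ell$ pieces on which $|P^{(j-1)}|$ is monotone. On each piece,
$$\int\frac{|P^{(j)}|}{2^{-s}+|P^{(j-1)}|}\le\ln\big(1+2^s\sup\nolimits_{[0,1]}|P^{(j-1)}|\big)\le C\ell .$$
Hence $\int q_g\le C\ell^2$. Take $R=C+2\log\ell$ and use (5). ∎

## B Proof of Theorem 1(i)

Choose $0<c<p<1$ with $c\boldsymbol\lambda\in\mathcal R$, and put $L=\lfloor\log(1/\sigma)\rfloor$. Independently declare each event *retained* with probability $p$, and *spare* otherwise. Lemma 5(d) applies to the counts of both kinds.

Let $D$ be the retained history, with times and sentiments rounded down to multiples of $2^{-L}$. Grouped by unit intervals, it is a discrete stationary process. Given $X$, each time costs $L$ bits and each sentiment then costs $O(1)$ bits on average. Therefore
$$h(D\mid X)\le p\Lambda L+C.\tag{9}$$

### Step 1: the retained events leave little entropy

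We claim that
$$h([X]_L\mid D)=o(L).\tag{10}$$
Suppose not, and consider a sequence $\sigma\to0$ along which the left side is at least a positive multiple of $L$.

**Choice of scale.** The function $s\mapsto h([X]_s\mid D)$ is bounded at $0$ and has increments in $[0,n]$. Along a subsequence,
$$h([X]_{\lfloor\tau L\rfloor}\mid D)/L\to\Phi(\tau)\qquad(0\le\tau\le1),$$
where $\Phi$ is Lipschitz, $\Phi(0)=0$ and $\Phi(1)>0$. Fix $\tau\in(0,1)$ with $\Phi'(\tau)>0$, and put $s_0=\lfloor\tau L\rfloor$.

Take a copy of the whole system, conditionally independent given $(D,[X]_{s_0})$, and call its signal $Y$. By (6),
$$M_1\le C2^{-s_0}\qquad\text{for every user.}\tag{11}$$
For $0<\theta<(1-\tau)/2$, let $s=\lfloor(\tau+\theta)L\rfloor$. The coupling does not depend on $\theta$. Conditional independence and the chain rule give
$$h([Y]_s\mid X)\ge h([Y]_s\mid D,[X]_{s_0})=\big(\Phi(\tau+\theta)-\Phi(\tau)\big)L+o(L).\tag{12}$$
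Put $S=\sum_u\lambda_u\mathbb Eb_u(s)$. By (2), with $X$ and $Y$ exchanged, and by Lemma 5(c),
$$h([Y]_s\mid X)\le cS+o(L).\tag{13}$$

**Tangencies.** Attach to each retained event $(u,t)$ in $[0,1)$ the zero count $k$ of $f_u$ and the exponents
$$\gamma=-\frac{\log M_1}{L},\qquad\gamma_j=-\frac{\log|f_u^{(j)}(t)|}{L}\quad(j\ge0).$$
Let $\nu_L(E)$ be the expected number of such events whose vector $(k,\gamma,\gamma_0,\gamma_1,\dots)$ lies in $E$. With infinite coordinates allowed, these are measures of mass $p\Lambda$ on a compact metrizable space. Pass to a subsequence with a weak limit $\nu$.

We show that the following hold $\nu$-almost everywhere. In each case, the Cauchy–Schwarz inequality turns a small probability into a small $\nu_L$-mass, and we then pass to the limit on open sets.

- $k<\infty$ and $\gamma\ge\tau$. This follows from Lemma 5(a) and (11).
- $\gamma_0\ge1$. The copy has an event with the same user, rounded time and rounded sentiment. If $\tilde\xi$ is its noise, then $|f_u(t)|\le2^{-L}(1+|\xi|+|\tilde\xi|+\sup_{[0,1]}|Y_u'|)$. The bracket is bounded in probability.
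- If $\gamma<1$, then $\gamma_j\le\gamma$ for some $j\le k$. This follows from Lemma 5(b) at precision $L$, since $\Delta/L\to0$ in probability.

On $\{\gamma<1\}$, the first index $j$ with $\gamma_j\le\gamma$ therefore satisfies $j\ge1$ and $\gamma_{j-1}>\gamma$. So almost every such vector belongs, for all small $\theta$, to the open set
$$G_\theta=\{\gamma_j<\gamma+\theta^2\text{ and }\gamma_{j-1}>\gamma+\theta\text{ for some }1\le j\le1/\theta\}.$$
The set $E_\theta=\{\gamma\le(1+\tau)/2\}\setminus G_\theta$ is closed. Hence
$$\limsup_L\nu_L(E_\theta)\le\nu(E_\theta),\qquad\nu(E_\theta)\to0\ \text{ as }\theta\to0.$$

**Information about the times.** Define $q$ with precision $s$ and $J=\lfloor1/\theta\rfloor$. At an event whose vector lies in $G_\theta$, there is $j\le J$ with
$$|f_u^{(j)}(t)|>M_12^{-\theta^2L},\qquad|f_u^{(j-1)}(t)|<M_12^{-\theta L}\le C2^{-s},$$
where the last step uses (11). Thus $\log^+q_{f_u}(t)\ge b_u(s)-\theta^2L-C$. This bound is trivial if $b_u(s)=0$. All remaining events have vectors in $E_\theta$, and (11) gives $b_u(s)\le\theta L+C$ for them.

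Apply Lemmas 6 and 7 with $Z=[Y]_s$, keep only the retained events in the sum, and use Lemma 5(d). We obtain
$$h([Y]_s\mid X)\ge pS-\theta\big(\nu(E_\theta)+\Lambda\theta\big)L-o(L).$$
Eliminate $S$ by (13), insert (12), and let $L\to\infty$:
$$\Big(\frac pc-1\Big)\frac{\Phi(\tau+\theta)-\Phi(\tau)}{\theta}\le\nu(E_\theta)+\Lambda\theta .$$
Letting $\theta\to0$ contradicts $\Phi'(\tau)>0$. This proves (10).

### Step 2: the spare events remove the remaining ambiguity

Now let $Y$ be a conditionally independent copy of $X$ given the full history $\mathcal H$. The retention coins are independent of both signals. The pair $(Y,D)$ has the law of $(X,D)$. So (9) and (10) give
$$h(Z\mid X)\le p\Lambda L+o(L)\qquad\text{for }Z=(D,[Y]_L).$$

Fix $J$, and use precision $s=L$. Let $\pi_u$ be the average of two functions. One is the density from Lemma 7. The other is the uniform density on the open cells of length $2^{-L}$ in $[0,1)$ that contain retained events of $u$, or zero if there are none.

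At each retained event, $\log\pi_u(t)\ge L-1-\log N_u[0,1)$. These events contribute at least $p\Lambda L-C$ to the sum in Lemma 6. Hence
$$\mathbb E\sum_{(u,t)\text{ spare}}\log^+q_{f_u}(t)=o(L).\tag{14}$$

At every event we have $|f_u(t)|\le2^{-L}|\xi-\tilde\xi|$, where $\tilde\xi$ is the noise of the copy. If $k\le J$, apply Lemma 5(b) and multiply the successive ratios that define $q$. This gives
$$b_u\le J\log^+q_{f_u}(t)+9\Delta+\log(1+|\xi-\tilde\xi|)+4J .$$
Let $n_0$ be the number of spare events of $u$ in $[0,1)$. Summing over them and using (14) and Lemma 5(a), we get $\mathbb E[n_0b_u\mathbf 1_{k\le J}]=o(L)$. By Hölder's inequality and Lemma 5(a), $\mathbb E[n_0b_u\mathbf 1_{k>J}]\le CLJ^{-1/4}$.

Since $J$ is arbitrary, Lemma 5(d) gives $(1-p)\lambda_u\mathbb Eb_u=o(L)$. Markov's inequality then yields
$$\mathbb P(|X_u(0)-Y_u(0)|>\sigma^\kappa)\to0\qquad\text{for all }\kappa<1.$$
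Finally, given $\mathcal H$ and $X$, the value $Y_u(0)$ lies on each side of the posterior median $\hat X_u$ with probability at least $1/2$. Hence
$$\mathbb P(|X_u(0)-\hat X_u|>\sigma^\kappa)\le2\,\mathbb P(|X_u(0)-Y_u(0)|>\sigma^\kappa).$$
This proves (1). ∎

## C Proof of Theorem 1(ii)

Suppose that (1) holds, and take $\sigma=2^{-s}$. Given $\mathcal H$, code $\lfloor2^sX(0)\rfloor$ as follows. Say whether the estimator is within $\sigma^\kappa$. If it is, send $n(1-\kappa)s+C$ bits. Otherwise send the integer parts and all $ns$ digits. Letting $s\to\infty$ and then $\kappa\to1$ shows that
$$H(\lfloor2^sX(0)\rfloor\mid\mathcal H)=o(s).\tag{15}$$

Let $(X,Y)$ be any coupling. Generate $\mathcal H$ conditionally independently of $Y$ given $X$. Write $\mathcal H_0$ and $\mathcal H_-$ for its parts in $[0,1)$ and $(-\infty,0)$. Let $Z_0$ be a finite-valued function of $\mathcal H_0$, and let $Z$ be the process of its shifts. By the chain rule,
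$$\begin{aligned}h([X]_s\mid Y)&=h([X]_s\mid Y,Z)+h(Z\mid Y)-h(Z\mid Y,[X]_s)\\&\le H(\lfloor2^sX(0)\rfloor\mid Z)+I(\mathcal H_0;X,\mathcal H_-\mid Y).\end{aligned}$$
As $Z_0$ is refined to generate $\mathcal H_0$, the first term decreases to the left side of (15).

The mutual information is at most the expected relative entropy of the law of $\mathcal H_0$, given $(X,Y,\mathcal H_-)$, with respect to any reference law that depends only on $Y$. Fix $\eta>0$. As reference, take Poisson times of rate one and sentiments $Y_u(t)+\sigma\zeta$, where the $\zeta$ are independent with density $\frac\eta2(1+|\zeta|)^{-1-\eta}$.

The times contribute $K$, by (8). Each sentiment contributes at most $C_\eta+(1+\eta)\log^+(2^s|f_u(t)|)$, and this logarithm is at most $b_u$. Lemma 5(c) and (d) therefore give
$$h([X]_s\mid Y)\le(1+\eta)\sum_u\lambda_uW_u(s)+o(s),$$
uniformly over couplings. Since $W_u(s)\le s+C$ and $\eta$ is arbitrary, $\boldsymbol\lambda\in\mathcal R$. ∎

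## D Proof of Theorem 2

A constant mean changes entropy rates by $O(1)$, so assume that $X$ is centered.

**The inclusion.** The function $r$ is monotone and submodular. By Edmonds' theorem [7], the polyhedron in (4) is the sum of $[0,\infty)^n$ and the convex hull of the vectors
$$\delta_u=r(\{1,\dots,u\})-r(\{1,\dots,u-1\}),$$
taken over all orderings of the users. It suffices to show that $\boldsymbol\delta\in\mathcal R$. We use predictive coding with dither, as in [22].

Fix $M$, and let $s_j=\lfloor js/M\rfloor$ for $1\le j\le M$. With independent uniform dithers $\vartheta\in[0,1)$, put
$$Q_{ju}(i)=\lfloor2^{s_j}X_u(i)+\vartheta_{jui}\rfloor,\qquad Z_{ju}(i)=2^{-s_j}\big(Q_{ju}(i)-\vartheta_{jui}+\tfrac12\big).$$
The errors $Z_{ju}(i)-X_u(i)$ are centered, have variance $4^{-s_j}/12$, and are independent of each other and of $X$.

Order the indices $(j,u,i)$ lexicographically. Let $v_{ju}$ be the mean squared error of the best linear predictor of $Z_{ju}(0)$ from all earlier variables, and set $c_{ju}=\frac12\log(12\cdot4^{s_j}v_{ju})\ge0$. The Kolmogorov–Szegő prediction formula and the Schur determinant formula give
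$$c_{ju}=\frac12\int_{-1/2}^{1/2}\log\frac{\det(I+P_{ju}F)}{\det(I+P^-_{ju}F)}\,d\omega .$$
Here $P_{ju}$ is diagonal. Its entry for each user is the sum of the inverse noise variances of that user's sequences, up to and including $(j,u)$. The matrix $P^-_{ju}$ omits $(j,u)$.

Expand $\det(I+PF)=\sum_U\det F_U\prod_{v\in U}P_{vv}$. The leading term comes from a basis chosen greedily by weight, so
$$\frac{\log\det(I+P_{ju}F)}{2s}\to\frac{j-1}{M}\operatorname{rank}F+\frac1M\operatorname{rank}F_{\{1,\dots,u\}}.$$
Since $\operatorname{tr}F$ is integrable, dominated convergence gives $c_{ju}=\delta_us/M+o(s)$.

Now take a coupling. Code $Q_{ju}(0)$ given $Y$, the dithers and the earlier values, first saying whether $b_u>s-s_j$. If not, then $Y_u(0)$ is within $2^{-s_j}$ of $X_u(0)$, and $O(1)$ bits suffice. If so, code relative to the linear predictor. This takes at most $c_{ju}+C(1+E^2/v_{ju})$ bits, where $E$ is the prediction error.

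The last level determines $[X]_s$ up to $O(1)$ bits per unit time. Hence
$$h([X]_s\mid Y)\le\sum_{j,u}c_{ju}\,\mathbb P(b_u>s-s_j)+CM\le\sum_u\delta_u\Big(\mathbb Eb_u+\frac sM\Big)+o(s).$$
Lemma 5(c) and $M\to\infty$ give (2).

**Equality.** Let $X$ be Gaussian and fix $U$. The residual $V=X_U-\mathbb E[X_U\mid X_{\mathcal V\setminus U}]$ is independent of $X_{\mathcal V\setminus U}$. Its spectral density is a Schur complement, of rank $\operatorname{rank}F-\operatorname{rank}F_{\mathcal V\setminus U}$.

Form $Y$ by replacing $V$ with an independent copy. Then $W_u=0$ outside $U$, and $h([X]_s\mid Y)\ge h([V]_s)-C$. The information dimension of a stationary Gaussian vector sequence is the integral of the rank of its spectral density [9, Theorem 2]. So (2) forces $\sum_{u\in U}\lambda_u\ge r(\mathcal V)-r(\mathcal V\setminus U)$. ∎

## E Proof of Theorem 3

Put $d=\rho(1+d_a)$. Let $\Theta_i$ list the positions and amplitudes of the pulses in $[i,i+1)$, and let $\Theta^s_i$ be this list rounded to precision $2^{-s}$. With positions measured from $i$, the lists are i.i.d., and $H(\Theta_0^s)=ds+o(s)$. Rounding any subset of the pulses changes each $X(i)$ by $O(2^{-s})$ in expectation. In particular, $h([X]_s)\le ds+o(s)$.

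**The information dimension is $d$.** We use the following consequence of the Beurling–Malliavin theorem [3]. Suppose that a real sequence has signed counting function $\rho t+O(1+|t|^{2/3})$. Then, for every interval of length greater than $\rho$, some nonzero $L^2$ function with spectrum in that interval vanishes on the sequence. The Poisson times satisfy this hypothesis almost surely.

Let $I$ be a compact interval of length greater than $2\rho$ on which $\hat\varphi$ has no zero. Apply the theorem to a slightly smaller interval than $I/2$, and multiply by a Schwartz function with narrow spectrum. This gives a nonzero Schwartz function $G$, with spectrum in $I/2$, that vanishes at every $\tau_j$. After dividing out finitely many zeros, its zeros in $[-1,2]$ are simple and are exactly the pulse positions. Choose $G$ measurably in terms of $\Theta$.

Let $(\tilde\Theta,\tilde G,\tilde X)$ be a conditionally independent copy given $[X]_s$. By (6), $\sup_{\mathbb R}|X-\tilde X|\le C2^{-s}$. Any Schwartz function $\psi$ with spectrum in $I$ can be written as $\psi(t)=\int\varphi(y-t)w(y)\,dy$, where $\|w\|_1$ is bounded by a fixed Schwartz seminorm of $\psi$. Therefore
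$$\Big|\sum_ja_j\psi(\tau_j)-\sum_j\tilde a_j\psi(\tilde\tau_j)\Big|\le C2^{-s}\|w\|_1.\tag{16}$$

Write $O_P$ for bounds in probability that are uniform in $s$. Every finite quantity determined by just one of the two copies is $O_P(1)$, because its law does not depend on $s$.

Take a pulse $(\tau,a)$ in $[0,1)$. With $\psi=G\tilde G/(t-\tau)$, inequality (16) gives $aG'(\tau)\tilde G(\tau)=O_P(2^{-s})$. Hence the copy has a pulse $(\tilde\tau,\tilde a)$ with $|\tau-\tilde\tau|=O_P(2^{-s})$.

Next take $\psi=G\tilde G/((t-\tau)(t-\tilde\tau))$. Then $a\psi(\tau)-\tilde a\psi(\tilde\tau)=O_P(2^{-s})$. Moreover $1/\psi(\tau)=O_P(1)$ and $\psi(\tau)-\psi(\tilde\tau)=O_P(2^{-s})$. Hence $|a-\tilde a|=O_P(2^{-s})$.

So, outside an event of arbitrarily small probability, $\Theta^s_0$ can be coded from $\tilde\Theta$ with a bounded number of bits. On that event we send $2s$ digits per pulse, together with the count and the integer parts. It follows that
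$$H(\Theta_0^s\mid[X]_s)\le H(\Theta_0^s\mid\tilde\Theta)=o(s).$$
Thus $h([X]_s)=ds+o(s)$, and (3) gives $d^*\ge d$.

**The threshold is at most $d$.** Fix a coupling and integers $M$ and $J$, and let $s_j=\lfloor js/M\rfloor$ for $0\le j\le M$. Split $\{0,\dots,T-1\}$ into blocks of length $J$. On each block, let $A(i)$ be the largest $s_j$ such that $|X-Y|\le2^{-s_j}$ at all integers of the block, or $0$ if there is none. Then $H(A)\le(T/J)\log(M+1)$. By Lemma 5(a) and (c),
$$\mathbb E[s-A(0)]\le W(s)+s/M+o(s).\tag{17}$$
Write $[X]_A=(\lfloor2^{A(i)}X(i)\rfloor)_{0\le i<T}$. Given $(Y,A)$, this vector costs $O(T)$ bits. With $[X]_s$ restricted to the same window,
$$H([X]_s\mid Y)\le H([X]_s)-H([X]_A\mid A)+H(A)+CT.\tag{18}$$

The profile $A$ may depend on $X$, and we remove this dependence using Marton's inequality [16]. It states that a law with relative entropy $\mathcal K$ nats with respect to a product law on $T$ coordinates can be coupled with that product law so that the expected fraction of differing coordinates is at most $\sqrt{\mathcal K/(2T)}$.

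Apply this to $(\Theta_0,\dots,\Theta_{T-1})$, conditionally on $A$, and draw fresh pulses outside the window. We obtain a signal $\bar X$ that has the law of $X$ and is independent of $A$. The expected fraction of changed lists is at most $\eta=\sqrt{\log(M+1)/J}$.

By Cauchy–Schwarz, the changed lists contain at most $C\sqrt\eta\,T$ pulses on average. Describing them to precision $2^{-s}$ costs $C\sqrt\eta\,sT+CT$ bits. For fixed $s$, pulses outside the window add $o(T)$ bits, because their effect decays with the distance from its ends. Hence
$$H([\bar X]_A\mid A)\le H([X]_A\mid A)+C\sqrt\eta\,sT+CT+o(T).\tag{19}$$

Condition on $A$, and reveal $[\bar X]_A$ level by level, in time order within each level. A value at level $s_0$ contributes at least $h([X]_0)$. A value at level $s_j$, for $j\ge1$, contributes at least
$$h([X]_{s_j}\mid[X]_{s_{j-1}})=h([X]_{s_j})-h([X]_{s_{j-1}}).$$
Summing gives $H([\bar X]_A\mid A)\ge T\big(d\,\mathbb EA(0)-o(s)\big)$. Combine this with (17)–(19) and let $T\to\infty$:
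$$h([X]_s\mid Y)\le d\,W(s)+(d/M+C\sqrt\eta)\,s+o(s).$$
Letting $J\to\infty$ and then $M\to\infty$ proves $d^*\le d$. ∎

## F Proof of Proposition 4

For $\ell\ge1$, let $(e_\ell(i))_{i\in\mathbb Z}$ be independent stationary Markov chains on $\{0,1\}$ with $\mathbb P(e_\ell(i)=1)=\varepsilon$. Their switching probabilities are positive and at most $8^{-(\ell+1)!}$.

Define $a_i\in[0,1]$ by its binary digits. The first digit is zero. The digits in positions $\ell!<j\le(\ell+1)!$ are independent fair bits if $e_\ell(i)=1$, and are zero otherwise. With $\vartheta$ independent and uniform on $[0,2)$, put
$$X(t)=\sum_ia_i\operatorname{sinc}\big((t-\vartheta)/2-i\big),\qquad\operatorname{sinc}x=\frac{\sin\pi x}{\pi x},$$
where the series converges in mean square. The sequence $(a_i)$ is mixing, so $X$ is stationary and ergodic. After centering, $(a_i)$ is a sum of independent sequences with summable covariances, so $X$ has a spectral density. Theorem 2 gives $d^*\le1/2$.

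Given $\vartheta$, the sequences $[a]_s$ and $[X]_s$ determine each other up to $O(1)$ bits per symbol. This follows from (6) in one direction, and from the mean square bound for sinc interpolation in the other. Conditioning on $\vartheta$ does not change entropy rates, because $\vartheta$ is invariant under the shift by $2$. The chains have finite total entropy rate. Hence $h([X]_s)=\varepsilon s/2+O(1)$.

Now let $s=(\ell+1)!$, and form $Y$ by redrawing only the fair bits in positions $\ell!<j\le s$. Then
$$h([X]_s\mid Y)\ge\varepsilon(s-\ell!)/2-O(1)=\varepsilon s/2-o(s).$$
If $e_\ell(0)=0$, then, except with probability $O(2^{-s})$, the chain vanishes for all $|i|\le4^s$. In that case $X(t)-Y(t)$ has conditional mean square $O(4^{-s})$ for $t\in[0,1]$, since the changes in the $a_i$ are conditionally independent and centered. Therefore $W(s)\le\varepsilon s+O(1)$, and (2) forces $d^*\ge1/2$. ∎
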